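# Breaking the 1 − 1/e Barrier for Throughput Without Knowing the Number of Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs with release times and deadlines are to be scheduled non-preemptively on identical machines numbered 1, 2, …. The schedule is fixed first. It then turns out that only the first $m$ machines are available, and the other jobs are lost. Filling the machines greedily guarantees a fraction of the optimum that tends to $1-1/e$. We show that this barrier can be broken for all $m$ at once. For unweighted jobs, we give a randomized polynomial-time algorithm whose single schedule, with high probability, achieves $2/3$ of the optimum for every $m$, and $0.85-\epsilon$ of it for every $m$ above a constant depending on $\epsilon$. The second guarantee extends to weighted jobs when the time horizon is polynomial. Both follow from a procedure that merges schedules computed separately for each $m$ by known algorithms. We also show that, even for large $m$ and unlimited running time, no guarantee above $13/15<0.867$ is possible for weighted jobs, and none above $8/9$ for unweighted jobs.

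## 1. Introduction

In throughput maximization, or Job Interval Scheduling (JIS), there are $n$ jobs. Job $j$ has an integer size $p_j$, a window $(r_j,d_j]\subseteq(0,T]$ with integer endpoints and length at least $p_j$, and a weight $w_j>0$. A scheduled job occupies one machine during an interval of length $p_j$ with integer endpoints inside its window. Intervals on the same machine must be disjoint. Let $\mathrm{OPT}(m)$ be the largest weight that can be scheduled on $m$ identical machines. The problem is *unweighted* if all weights are 1.

Bar-Noy et al. [2] obtained the ratio $1-(1+1/m)^{-m}$, which tends to $1-1/e$. Im, Li and Moseley [12] went beyond $1-1/e$ for unweighted jobs with two algorithms. One has ratio $0.6448$ for constant $m$, and the ratio of the other tends to 1 as $m$ grows.

This improvement gave up a useful property. The unweighted algorithm of [2] fills one machine after another and never looks at $m$. Its output therefore remains good if machines are added, or if the last ones are withdrawn, and no job has to be moved. The algorithms of [12] need $m$ in advance. We ask whether this is necessary:

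*Can one schedule beat $1-1/e$ for every number of machines simultaneously, and by how much?*

Formally, an **ordered schedule** is a sequence of single-machine schedules with disjoint job sets. We write $V(m)$ for the total weight on its first $m$ machines, and compare $V(m)$ with $\mathrm{OPT}(m)$. To our knowledge this question has not been studied for JIS. A better single-machine algorithm does not answer it by the usual argument: repeating a $\beta$-approximation gives the guarantee $1-(1-\beta/m)^m$, whose limit is at most $1-1/e$.

| jobs | range of $m$ | our algorithm | impossible to exceed |
|---|---|---|---|
| unweighted, arbitrary $T$ | all $m$ | $2/3$ | $8/9$ |
| unweighted, arbitrary $T$ | $m\ge m_0(\epsilon)$ | $0.85-\epsilon$ | $8/9$ |
| weighted, $T=\mathrm{poly}(n)$ | $m\ge m_0(\epsilon)$ | $0.85-\epsilon$ | $13/15$ |

**Table 1.1.** Guarantees on $V(m)/\mathrm{OPT}(m)$ over the whole range of $m$. One schedule achieves the first two rows.

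### 1.1. Our Results

Our main result merges arbitrary, unrelated schedules into one ordered schedule. It allows any weights and any $T$. We write $w(S)$ for the weight of a schedule or job set $S$.

**Theorem 1.1.** *For every $\epsilon>0$ there are a constant $m_0$ and an expected polynomial-time algorithm with the following property. Given schedules $S_1,\dots,S_n$, where $S_k$ uses at most $k$ machines, it returns an ordered schedule with*
$$V(m)\ge(0.73-\epsilon)\,w(S_m)\quad\text{for }1\le m\le n,$$
$$V(m)\ge(0.85-\epsilon)\,w(S_m)\quad\text{for }m_0\le m\le n.$$

Applying this to the algorithms of [12] and of a recent preprint by Cherniavskii et al. [5] answers our question affirmatively.

**Theorem 1.2.** *For every $\epsilon>0$ there are a constant $m_0$ and randomized polynomial-time algorithms that, with high probability, return an ordered schedule with the following guarantees.*

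*(a) For unweighted JIS, $V(m)\ge\frac23\mathrm{OPT}(m)$ for all $m\ge1$, and $V(m)\ge(0.85-\epsilon)\mathrm{OPT}(m)$ for all $m\ge m_0$.*

*(b) For weighted JIS with $T=\mathrm{poly}(n)$, $V(m)\ge(0.85-\epsilon)\mathrm{OPT}(m)$ for all $m\ge m_0$.*

Only the bound $2/3$ depends on [5]. When $m$ is known, the ratio tends to 1. We show that this is impossible for ordered schedules, and that for weighted jobs $0.85$ is within $0.017$ of the truth.

**Theorem 1.3.** *For all $\epsilon>0$ and $m_0$ there is a weighted instance on which every distribution over ordered schedules has $\mathbf E[V(m)]\le(13/15+\epsilon)\mathrm{OPT}(m)$ for some $m\ge m_0$. The same holds for an unweighted instance with $8/9$ in place of $13/15$. Both instances have $T=O(n)$ and $d_j-r_j=p_j$ for all $j$.*

We do not determine the exact constant. For polynomial $T$ and large $m$, however, we can approach the best possible ratio on each individual instance.

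**Theorem 1.4.** *For every $\epsilon>0$ there are a constant $m_0$ and a randomized polynomial-time algorithm for weighted JIS with $T=\mathrm{poly}(n)$ that has the following property. Given $M\ge m_0$, suppose that some ordered schedule has ratio at least $\alpha$ for all $m\ge M$. Then, with high probability, the output has ratio at least $\alpha-\epsilon$ for all $m\ge M$. The algorithm does not need to know $\alpha$.*

We have not tried to optimize $m_0$.

### 1.2. Our Techniques

We use two constructions. The first concatenates a subsequence of the schedules $S_k$. At each step it moves to the largest $k$ for which the weight still accumulates fast enough. A two-dimensional invariant shows that, for the target ratio $0.73$, this process never gets stuck.

The second construction mixes schedules, and here the structure of intervals matters. Suppose we take a random half of the machines from each of two schedules. A job common to both is obtained with probability only $3/4$. If we instead average the two schedules as fractional solutions, that job is fully scheduled. On many machines, the rounding of [12] realizes the average with little loss.

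We therefore use a continuum of schedules, each in an infinitesimal amount. Let $f$ be the concave envelope of $k\mapsto w(S_k)$. As $k$ grows, we add the current schedule at a rate proportional to the decrease of $\ln(f'(k)/k^{1/4})$. The factor $f'(k)$ makes us spend longer on a schedule after which extra machines become much less useful. The factor $k^{1/4}$ prevents us from jumping at once to a much larger schedule. The analysis reduces to one integral inequality.

For Theorem 1.3 we build layers of jobs in which each layer leaves gaps that just hold the layers below it. A machine that was filled with the valuable lower layers has no room for the higher ones. Later machines must then run the higher layers with empty gaps.

### 1.3. Related Work

For known $m$ and unweighted jobs, the results of [7, 12] were improved to $3/4-\epsilon$ [1], $13/17-\epsilon$ [14] and $11/12-\epsilon$ [5]. Stein and Zhong [13] study makespan with an unknown number of machines in a different model, where jobs are first grouped into bags.

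Our problem is a case of incremental maximization [3], and more specifically of incremental maximum coverage. For general coverage, beating $1-1/e$ is NP-hard even when the budget is known [9]. The closest work we know of is by Bienkowski et al. [4]. Without a bound on running time, they obtain about $0.728$ for incremental submodular maximization by an adaptive scaling rule. (We quote this result from memory, and no proof here relies on it.) Section 2.2 uses no property of intervals and is a close relative of that work and of the greedy scaling rule of Disser et al. [8].

Concatenating solutions of geometrically growing size, and averaging over shifts, is a standard idea [6, 10]. It was used for sum coloring of interval graphs in [11]. Our mixture is a continuous form of this idea, adapted to the slope of $f$. The rounding within each batch of machines in Section 2.4 is that of [12, Section 5].

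### 1.4. Organization

Section 2 proves Theorem 1.1. Section 3 derives Theorems 1.2 and 1.4, and Section 4 proves Theorem 1.3. Two numerical lemmas are proved in the appendices.

## 2. Proof of Theorem 1.1

### 2.1. Preprocessing

In our constructions a job may appear on several machines, but it is counted once. At the end we delete its later copies, remove empty machines, and append the unscheduled jobs, one per machine. This does not decrease any $V(m)$, and it makes $V(m)=\mathrm{OPT}(m)$ for $m\ge n$.

We may assume that $S_n$ contains all jobs. For each $k$, take the $k$ heaviest machines of each input schedule, padding with empty machines if necessary, and replace $S_k$ by the best of these $n$ candidates. Let $S_0$ be empty and let $F(k)=w(S_k)$. Then $F$ is a maximum of nondecreasing concave sequences that vanish at 0. Hence
$$F(k)\le F(m)\quad\text{and}\quad F(k)\ge\frac km F(m)\qquad\text{for integers }1\le k\le m\le n. \tag{2.1}$$
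Extend $F$ to $[0,\infty)$ by $F(x)=F(\min\{\lfloor x\rfloor,n\})$.

### 2.2. The First Construction

**Lemma 2.1.** *An ordered schedule with $V(m)\ge0.73\,F(m)$ for all $m$ can be found in polynomial time.*

The proof maintains a point in the convex set
$$\mathcal P=\{(U,D): 0\le D\le\min\{U,\ 0.27,\ 0.085+0.4U\}\},$$
which contains the origin. The following fact is verified in Appendix A.

**Lemma 2.2.** *Let $(U,D)\in\mathcal P$ and $0<U'<0.73$. If*
$$0\le D'\le\frac{U'(0.73-U')(1-U+D)}{1-U'-U'D},$$
*then $(U',D')\in\mathcal P$.*

The denominator is positive because $0.73\cdot1.27<1$.

*Proof of Lemma 2.1.* Let $\alpha=0.73$. We construct a polygonal line through points $(t_i,v_i)$ that stays on or above $\alpha F$. Start with $(t_0,v_0)=(0,0)$. While $v_{i-1}<\alpha F(n)$, define
$$\sigma_i=\max_{x>t_{i-1}}\frac{\alpha F(x)-v_{i-1}}{x-t_{i-1}},\qquad k_i=\max\{k\in\mathbb R_{\ge0}:F(k)\ge v_{i-1}+\sigma_ik\},$$
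and put $t_i=t_{i-1}+k_i$ and $v_i=F(k_i)$.

By induction $\alpha F(t_{i-1})\le v_{i-1}$. So $\sigma_i$ is positive and is attained at an integer $x_i\le n$. We will show that
$$F(x_i)\ge v_{i-1}+\sigma_ix_i. \tag{2.2}$$
Given (2.2), $k_i$ exists and $k_i\ge x_i$, since $F$ is bounded, nondecreasing and right-continuous. Maximality of $k_i$ gives $v_i=v_{i-1}+\sigma_ik_i$. The new segment thus has slope $\sigma_i$, so it lies on or above $\alpha F$. Also $x_{i+1}>t_i\ge x_i$, so there are at most $n$ steps.

We prove (2.2) by induction, together with the invariant
$$(U_i,D_i):=\left(\frac{v_{i-1}}{v_i},\ \frac{\sigma_it_{i-1}}{v_i}\right)\in\mathcal P.$$
For $i=1$ we have $\sigma_1x_1=\alpha F(x_1)$ and $(U_1,D_1)=(0,0)$.

Suppose both statements hold for $i$ and there is another step. Let $x=x_{i+1}$, and put
$$U'=\frac{v_i}{F(x)}\in(0,\alpha),\qquad D'=\frac{\sigma_{i+1}t_i}{F(x)}=\frac{(\alpha-U')\,t_i}{x-t_i}.$$
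Since $x>t_i\ge k_i$, maximality of $k_i$ gives
$$F(x)<v_{i-1}+\sigma_ix=(1+D_i)v_i+\sigma_i(x-t_i).$$
Therefore $\sigma_i(x-t_i)>(1-U'-U'D_i)F(x)$. Moreover,
$$\sigma_it_i=(1-U_i+D_i)v_i=(1-U_i+D_i)U'F(x).$$
Dividing these relations shows that $D'$ satisfies the hypothesis of Lemma 2.2. Hence $(U',D')\in\mathcal P$. In particular $D'\le1-\alpha$, so
$$v_i+\sigma_{i+1}x=\alpha F(x)+\sigma_{i+1}t_i\le F(x).$$
This is (2.2) for $i+1$, and it implies $v_{i+1}\ge F(x)$. Thus $(U_{i+1},D_{i+1})=\frac{F(x)}{v_{i+1}}(U',D')$ lies in $\mathcal P$ by convexity. This completes the induction.

Let $P$ be the polygonal line, extended as a constant after its last point. It is nondecreasing, and $P\ge\alpha F$.

Let $\hat k_i=\min\{\lfloor k_i\rfloor,n\}$ and $\hat t_i=\hat k_1+\dots+\hat k_i\le t_i$. Output $S_{\hat k_1},S_{\hat k_2},\dots$ in this order. Within each of these schedules, delete the jobs that appeared earlier and sort the machines by decreasing remaining weight. Then $V(\hat t_i)\ge v_i$, and $V$ is concave between $\hat t_{i-1}$ and $\hat t_i$. So for $0\le h\le\hat k_i$,
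$$V(\hat t_{i-1}+h)\ge v_{i-1}+\frac h{\hat k_i}(v_i-v_{i-1})=P\Big(t_{i-1}+\frac{hk_i}{\hat k_i}\Big)\ge P(\hat t_{i-1}+h).$$
After the last schedule, $V\ge\alpha F(n)$. ∎

### 2.3. The Second Construction

**Definition 2.3.** A *fractional machine* is a nonnegative vector $(z_{j,I})$, indexed by jobs $j$ and their feasible intervals $I$, in which the intervals containing any one time slot have total value at most 1. A *fractional ordered schedule* is a sequence $z^1,z^2,\dots$ of fractional machines. Its value on $m$ machines is
$$Z(m)=\sum_jw_j\min\Big\{1,\ \sum_{i\le m}\sum_Iz^i_{j,I}\Big\}.$$

Note that $Z(m)$ is a concave function of $z$. By keeping only the first unit of each job, we can ensure $\sum_{i,I}z^i_{j,I}\le1$ for every $j$ without changing $Z$. We call this *truncation*.

**Lemma 2.4.** *A fractional ordered schedule with $Z(m)\ge0.85\,F(m)$ for all $m\le n$, and with polynomial support, can be found in polynomial time.*

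We use the following inequality, proved in Appendix B. Here $\ln^+x=\ln\max\{x,1\}$.

**Lemma 2.5.** *Let $g:(0,\infty)\to[0,\infty)$ be measurable and bounded, with bounded support. For $s>0$ let*
$$u(x)=\ln^+\frac{g(x)}{s\,x^{1/4}},\qquad t=\frac23\int_0^\infty u(x)\,dx.$$
*Then*
$$\frac23\int_0^\infty g(x)\min\Big\{u(x),\frac32\Big\}\,dx\ \ge\ 0.85\int_0^tg(x)\,dx.$$

*Proof of Lemma 2.4.* Let $f$ be the least nondecreasing concave function on $[0,\infty)$ with $f\ge F$. It is piecewise linear, it is constant on $[n,\infty)$, and $f(0)=0$. Let $g$ be its right derivative.

View each $S_k$ as a 0/1 vector indexed by pairs $(j,I)$. For real $K\in[0,n]$, interpolate between the schedules at the two breakpoints of $f$ around $K$, counting 0 and $n$ as breakpoints. The resulting vector $X_K$ uses each job at most once, covers each slot at most $K$ times, and has weight $f(K)$.

For $\sigma>0$ define
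$$K(\sigma)=\sup\{x>0:g(x)>\sigma x^{1/4}\}\in(0,n].$$
Since $g(x)/x^{1/4}$ is nonincreasing, the set in this definition is an interval starting at 0. Let $u_s$ be the function $u$ of Lemma 2.5. By Fubini's theorem,
$$C(s):=\frac23\int_s^\infty K(\sigma)\frac{d\sigma}\sigma=\frac23\int_0^\infty u_s(x)\,dx.$$
The function $C$ is finite and continuous, and it decreases from $\infty$ to 0. Let $s_0=\infty$, choose $s_i$ with $C(s_i)=i$, and set
$$z^i=\frac23\int_{s_i}^{s_{i-1}}X_{K(\sigma)}\frac{d\sigma}\sigma.$$
This vector covers each slot at most $C(s_i)-C(s_{i-1})=1$ times, so it is a fractional machine.

Fix $m$ and let $s=s_m$. The sum $z^1+\dots+z^m$ dominates
$$\frac23\int_s^{e^{3/2}s}X_{K(\sigma)}\frac{d\sigma}\sigma.$$
The measure in this integral has total mass 1, so this vector uses each job at most once. All of its weight therefore counts towards $Z(m)$. By Fubini's theorem and Lemma 2.5 with $t=C(s)=m$,
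$$Z(m)\ge\frac23\int_s^{e^{3/2}s}f(K(\sigma))\frac{d\sigma}\sigma=\frac23\int_0^\infty g(x)\min\Big\{u_s(x),\frac32\Big\}dx\ge0.85\,f(m).$$

The integrals need not be computed. After truncation, they give a feasible solution to the following LP with $\alpha=0.85$:
$$\begin{aligned}
\sum_{j}\sum_{I\ni\tau}z^i_{j,I}&\le1&&\text{for all }i\le n\text{ and slots }\tau,\\
\sum_{i}\sum_{I}z^i_{j,I}&\le1&&\text{for all jobs }j,\\
\sum_{i\le m}\sum_{j,I}w_jz^i_{j,I}&\ge\alpha F(m)&&\text{for all }m\le n,\\
z&\ge0.
\end{aligned}\tag{$\mathsf{LP}_{\mathsf{ord}}$}$$
We need only the at most $n^2$ pairs $(j,I)$ that occur in $S_1,\dots,S_n$. It suffices to impose the first constraint at the first slots of those intervals. The LP then has polynomial size for any $T$. ∎

### 2.4. Rounding

The rounded schedule must be good for all large $m$ simultaneously. We use batches of machines of growing size, so that the failure probabilities are summable. A few heavy jobs could prevent concentration, so they get machines of their own.

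**Lemma 2.6.** *For every $\delta\in(0,1)$ there is an integer $m_1$ such that a fractional ordered schedule with polynomial support can be converted, in expected polynomial time, into an ordered schedule with $V(m)\ge(1-\delta)Z(m)$ for all $m\ge m_1$.*

*Proof.* Truncate the solution and sort the fractional machines by decreasing weight. This does not decrease any $Z(m)$, and it makes $Z$ concave in $m$.

Let $\eta=\delta/7$, and let $q\ge1/\eta$ be a large constant. Split the fractional machines, padded with empty ones, into consecutive batches of sizes $q_b=\lceil q(1+\eta)^b\rceil$ for $b=1,2,\dots$. Put $Q_b=q_1+\dots+q_b$.

Batch $b$ receives $q_b$ ordinary machines, followed by $\lceil\eta q_b\rceil$ reserved machines. The reserved machines run one job each, in decreasing order of weight over all batches. Let $H_b$ be the set of jobs on the reserved machines of the first $b$ batches. We stop once $H_b$ contains all jobs. The first $b$ batches use $N_b\le(1+2\eta)Q_b$ machines.

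Each job $j$ independently picks at most one pair $(b,I)$. It picks $(b,I)$ with probability $(1-\eta)\sum_{i\in\text{batch }b}z^i_{j,I}$. In each batch, process the picked intervals in order of starting time. Place an interval on an ordinary machine that is free in its first slot, and reject it if there is none. This gives a feasible schedule. There are two kinds of bad events.

*Too much weight is rejected.* Suppose $j$ picks $(b,I)$. It is rejected only if at least $q_b$ other jobs pick batch $b$ and cover the first slot of $I$. Their number is a sum of independent indicators with mean at most $q_b/(1+\eta)$. By the Chernoff bound, the rejection probability is at most $e^{-\eta^2q_b/6}$. By Markov's inequality, the weight rejected in batch $b$ exceeds $\eta$ times the fractional weight of that batch with probability at most $e^{-\eta^2q_b/6}/\eta$.

*Too little weight is picked.* Let $Y_b$ be the weight of the jobs outside $H_b$ that pick one of the first $b$ batches, and let $\mu_b=\mathbf E[Y_b]$. Then
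$$\mu_b+w(H_b)\ge(1-\eta)Z(Q_b).$$
Each job outside $H_b$ has weight at most $w(H_b)/(\eta Q_b)$, so $\mathrm{Var}(Y_b)\le\mu_bw(H_b)/(\eta Q_b)$. By Chebyshev's inequality,
$$\Pr\big[Y_b+w(H_b)<(1-\eta)(\mu_b+w(H_b))\big]\le\frac1{\eta^3Q_b}.$$

For $q$ large enough in terms of $\eta$, these probabilities sum to at most $1/2$ over all $b$. If no bad event occurs, then for every $b$,
$$V(N_b)\ge w(H_b)+Y_b-\eta Z(Q_b)\ge(1-3\eta)Z(Q_b).$$

Since $Q_{b+1}/Q_b\to1+\eta$, there is a constant $b_0$ with $Q_{b+1}\le(1+2\eta)Q_b$ for all $b\ge b_0$. Let $m_1=N_{b_0}$. If $b\ge b_0$ and $N_b\le m<N_{b+1}$, then $m\le(1+2\eta)^2Q_b$. Concavity of $Z$ gives
$$V(m)\ge\frac{1-3\eta}{(1+2\eta)^2}Z(m)\ge(1-\delta)Z(m).$$
After the last batch all jobs are scheduled, so the bound holds there too. It can be checked in polynomial time, and we repeat the sampling until it holds. ∎

### 2.5. Combining the Two Constructions

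Let $A$ be the schedule of Lemma 2.1 and $B$ the fractional schedule of Lemma 2.4. Switching abruptly from $A$ to $B$ could cause a temporary drop in the ratio, so we switch a small fraction at a time.

Let $N\ge\max\{2,3/\epsilon\}$ be an integer, let $\delta=1/N$, and take $m_1$ from Lemma 2.6. Put $M_\ell=m_1N^\ell$. For $\ell=1,\dots,N$, consider the sequence consisting of the first $M_\ell$ machines of $A$ followed by $B$. Its value on $m\le n$ machines is

- at least $0.73F(m)$ if $m\le M_\ell$;
- at least $0.85F(m-M_\ell)\ge0.85(1-\delta)F(m)$ if $m\ge M_{\ell+1}$, by (2.1).

For any $m$, at most one index $\ell$ falls in neither case. Let $z$ be the machine-by-machine average of these $N$ sequences. Since $Z(m)$ is concave in $z$, for $m\le n$ we have
$$Z(m)\ge0.73(1-\delta)^2F(m),\qquad\text{and}\qquad Z(m)\ge0.85(1-\delta)F(m)\ \text{ if }m\ge M_{N+1}.$$

The first $M_1$ machines of $z$ are those of $A$, and we keep them. Delete their jobs from the remaining fractional machines, and round those machines by Lemma 2.6. There are three ranges of $m$:

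- For $m\le M_1$, we have $V(m)\ge0.73F(m)$.
- For $M_1<m<M_1+m_1$, we have $V(m)\ge0.73F(M_1)\ge0.73F(m)/(1+\delta)$ by (2.1).
- For $m\ge M_1+m_1$, we have $V(m)\ge(1-\delta)Z(m)$.

Theorem 1.1 follows with $m_0=M_{N+1}$. ∎

## 3. Proofs of Theorems 1.2 and 1.4

We use two results for a known number $k$ of machines, where $k$ is part of the input. For each fixed $\eta>0$, there are randomized polynomial-time algorithms with the following expected ratios:

- $1-O(\sqrt{(\log k)/k})-\eta$, for unweighted JIS and for weighted JIS with $T=\mathrm{poly}(n)$ [12, Theorem 1.2];
- $11/12-\eta$, for unweighted JIS [5].

By Markov's inequality applied to the weight missed, one run falls more than $\eta$ below its stated ratio with probability at most $1/(1+\eta)$. For each $k\le n$, let $S_k$ be the best output over $O(\eta^{-1}\log n)$ runs of each applicable algorithm. With high probability, $w(S_k)\ge(1-3\eta)\mathrm{OPT}(k)$ for all $k$ above a constant depending on $\eta$. In the unweighted case we also have $w(S_k)\ge(11/12-2\eta)\mathrm{OPT}(k)$ for all $k$. Limiting the repetitions in Lemma 2.6 to $O(\log n)$ makes the running times below polynomial in the worst case.

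*Proof of Theorem 1.2.* Apply Theorem 1.1 to these schedules, with $\eta$ and the accuracy of that theorem sufficiently small. For the bound on all $m$, note that $0.73\cdot11/12>0.669>2/3$. ∎

*Proof of Theorem 1.4.* We may assume $M\le n$. Solve $\mathsf{LP}_{\mathsf{ord}}$ with all feasible intervals allowed, imposing the third constraint only for $M\le m\le n$, and maximizing its parameter $\alpha$. This LP has polynomial size because $T=\mathrm{poly}(n)$.

Since $F(m)\le\mathrm{OPT}(m)$, an ordered schedule with ratio $\alpha$ is a feasible solution of value $\alpha$. Rounding an optimal solution by Lemma 2.6 therefore gives
$$V(m)\ge(1-\delta)(1-3\eta)\,\alpha\,\mathrm{OPT}(m)\qquad\text{for all }m\ge M,$$
provided that $m_0$ exceeds both constant thresholds. Take $\delta=\eta=\epsilon/4$. ∎

## 4. Proof of Theorem 1.3

### 4.1. The Instance

Fix integers $q\ge m_0$, $b\ge3$, $N\ge1$ and $R\ge b$, and let $k_i=qb^i$. The jobs form layers $0,\dots,N$, and each job has exactly one feasible interval.

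A *level-0 segment* is one time slot. It carries $q$ unit-length jobs of layer 0.

For $i\ge1$, a *level-$i$ segment* consists of $R+1$ single slots, called *separators*, alternating with $R$ level-$(i-1)$ segments. For each run of $b$ consecutive separators, it carries $k_{i-1}$ identical jobs of layer $i$. These jobs cover the $b$ separators and the $b-1$ segments between them.

The horizon is one level-$N$ segment. It has at most $3R^N\le3n$ slots.

**Lemma 4.1.** *All jobs in layers $0,\dots,i$ can be scheduled on $k_i$ machines.*

*Proof.* For fixed intervals, it suffices to show that no slot is covered more than $k_i$ times. This is clear for $i=0$. A separator of level $i$ is covered by at most $bk_{i-1}=k_i$ jobs of layer $i$ and by no lower job. A slot in a level-$(i-1)$ segment is covered by at most $(b-1)k_{i-1}$ jobs of layer $i$, and by at most $k_{i-1}$ lower jobs by induction. ∎

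**Lemma 4.2.** *Suppose that one machine runs a fraction $y_h$ of the jobs in layer $h$, for each $h$. Let $\theta=(R+1)/(R+2-b)$. Then for every $i$,*
$$k_iy_i+\sum_{h>i}(k_h-k_{h-1})y_h\le\theta.$$

*Proof.* Let $\phi_i$ be the fraction of the $R^{N-i}$ level-$i$ segments that are not contained in a job of a higher layer on this machine. Then $\phi_N=1$, and jobs of layer $i$ can run only in these segments. In particular $k_0y_0\le\phi_0$.

For $i\ge1$, the machine runs $n_i=y_i(R+2-b)k_{i-1}R^{N-i}$ jobs of layer $i$. Counting the separators and the segments that they cover gives
$$bn_i\le(R+1)\phi_iR^{N-i},\qquad(b-1)n_i=(\phi_i-\phi_{i-1})R^{N-i+1}.$$
Hence $k_iy_i\le\theta\phi_i$ and $(k_i-k_{i-1})y_i\le\theta(\phi_i-\phi_{i-1})$. Substituting these bounds, the sum in the lemma telescopes. ∎

### 4.2. Weighted Jobs

Take $b=5$. Give layer 0 total weight 1 and each layer $h\ge1$ total weight $2\cdot3^{h-1}$, with equal weights within a layer. By Lemma 4.1, $\mathrm{OPT}(k_i)\ge3^i$.

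Let $\omega_i=\frac23\cdot3^{-i}$ for $i<N$, and let $\omega_N=3^{-N}$. Then
$$\sum_{i=0}^N\omega_i\,\mathrm{OPT}(k_i)\ge1+\frac{2N}3. \tag{4.1}$$

Fix an ordered schedule. Let group $i$ consist of machines $k_{i-1}+1,\dots,k_i$, where $k_{-1}=0$. In $\sum_i\omega_iV(k_i)$, the weight of a job in group $i$ has coefficient $3^{-i}$. If the job belongs to layer $h$, we bound this coefficient by
$$3^{-h-1}+\max\{0,\ 3^{-i}-3^{-h-1}\}.$$
Each job is scheduled at most once, so the first terms contribute at most $1/3+2N/9$ in total.

The second term vanishes for $h<i$. For $h=i+\ell\ge1$, its contribution on one machine of group $i$ is $\frac29(3^{\ell+1}-1)y_h$. For $\ell=0$ this is $\frac49y_i$. For $\ell\ge1$ we have
$$\frac29(3^{\ell+1}-1)\le\frac49\cdot4\cdot5^{\ell-1}=\frac49\cdot\frac{k_h-k_{h-1}}{k_i}.$$
By Lemma 4.2, each of the $\frac45k_i$ machines in group $i\ge1$ contributes at most $\frac49\theta/k_i$. The whole group contributes at most $16\theta/45$. In group 0 the coefficient of $y_0$ is $2/3$, and the same argument bounds the contribution of the group by $2\theta/3$. Altogether,
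$$\sum_{i=0}^N\omega_iV(k_i)\le\theta\Big(1+\frac{26N}{45}\Big). \tag{4.2}$$

Inequality (4.2) also holds in expectation for any distribution over ordered schedules. As $N,R\to\infty$, the ratio of the right-hand sides of (4.2) and (4.1) tends to $13/15$. Hence, for large $N$ and $R$, some $m=k_i\ge m_0$ satisfies the claimed bound.

### 4.3. Unweighted Jobs

Take $N=1$, $b=3$ and unit weights. Layer 0 has $qR$ jobs and layer 1 has $q(R-1)$ jobs. By Lemma 4.1,
$$\mathrm{OPT}(q)+\mathrm{OPT}(3q)\ge q(3R-1).$$

A machine with $n_0$ jobs of layer 0 and $n_1$ jobs of layer 1 has $n_0+2n_1\le R$ and $3n_1\le R+1$. In $V(q)+V(3q)$, first count each scheduled job of layer 0 once. This contributes at most $qR$. What remains is $n_0+2n_1$ for each of the first $q$ machines, and $n_1$ for each of the next $2q$. Therefore
$$V(q)+V(3q)\le2qR+\frac{2q(R+1)}3=\frac{q(8R+2)}3.$$
The ratio of these bounds tends to $8/9$ as $R\to\infty$. Taking expectations completes the proof. ∎

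## References

[1] A. Armbruster, F. Grandoni, A. Tinguely, and A. Wiese. Improved approximation algorithms for non-preemptive throughput maximization. In *STOC*, 2026. arXiv:2603.29451.

[2] A. Bar-Noy, S. Guha, J. Naor, and B. Schieber. Approximating the throughput of multiple machines in real-time scheduling. *SIAM J. Comput.*, 31(2):331–352, 2001.

[3] A. Bernstein, Y. Disser, M. Groß, and S. Himburg. General bounds for incremental maximization. *Math. Program.*, 191, 2022.

[4] M. Bienkowski, J. Blikstad, J. Byrka, M. Costa, Y. Disser, and A. Lutz. Incremental submodular maximization: Better than greedy. Preprint, 2026.

[5] M. Cherniavskii, M. Koshelev, A. Kupavskii, S. Moiseev, F. Ozhegov, and A. Shekhovtsov. A $(12/11+\varepsilon)$-approximation for nonpreemptive throughput maximization. arXiv:2611.24201, 2026.

[6] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young. Incremental medians via online bidding. *Algorithmica*, 50, 2008.

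[7] J. Chuzhoy, R. Ostrovsky, and Y. Rabani. Approximation algorithms for the job interval selection problem and related scheduling problems. *Math. Oper. Res.*, 31(4):730–738, 2006.

[8] Y. Disser, M. Klimm, K. Schewior, and D. Weckbecker. Incremental maximization via continuization. In *ICALP*, 2023.

[9] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45(4), 1998.

[10] M. Goemans and J. Kleinberg. An improved approximation ratio for the minimum latency problem. *Math. Program.*, 82, 1998.

[11] M. M. Halldórsson, G. Kortsarz, and H. Shachnai. Sum coloring interval and $k$-claw free graphs with application to scheduling dependent jobs. *Algorithmica*, 37, 2003.

[12] S. Im, S. Li, and B. Moseley. Breaking $1-1/e$ barrier for non-preemptive throughput maximization. *SIAM J. Discrete Math.*, 34(3), 2020.

[13] C. Stein and M. Zhong. Scheduling when you do not know the number of machines. *ACM Trans. Algorithms*, 16(1), 2020.

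[14] W. Tong and Y. Xu. Coordinating boundaries: Improved approximation algorithms for unweighted non-preemptive throughput maximization. arXiv:2610.34656, 2026.

## Appendix A. Proof of Lemma 2.2

Write $x=U'$ and $E=1-U+D$. We must show
$$h(x)(1-x-xD)-x(0.73-x)E\ge0 \tag{A.1}$$
for each of $h(x)=x$, $h(x)=0.27$ and $h(x)=0.085+0.4x$. Membership of $(U,D)$ in $\mathcal P$ gives
$$E\le1,\qquad D\le0.27,\qquad0.4E+0.6D\le0.485.$$
For $h(x)=x$, inequality (A.1) follows from $E\le1$ and $xD\le0.27$.

The left side of (A.1) is affine and nonincreasing in $(E,D)$. Every admissible pair $(E,D)$ is coordinatewise at most a convex combination of $(1,\ 0.142)$ and $(0.8075,\ 0.27)$. It therefore suffices to check these two points.

| $h(x)$ | $(E,D)$ | left side of (A.1) |
|---|---|---|
| $0.27$ | $(1,\ 0.142)$ | $x^2-1.03834x+0.27$ |
| $0.27$ | $(0.8075,\ 0.27)$ | $0.8075x^2-0.932375x+0.27$ |
| $0.085+0.4x$ | $(1,\ 0.142)$ | $0.5432x^2-0.42707x+0.085$ |
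| $0.085+0.4x$ | $(0.8075,\ 0.27)$ | $0.2995x^2-0.297425x+0.085$ |

The four discriminants are less than $-0.0018$, $-0.0027$, $-0.0022$ and $-0.013$, respectively. So all four quadratics are positive. ∎

## Appendix B. Proof of Lemma 2.5

Assume $t>0$, since otherwise there is nothing to prove. Multiplying $g$ and $s$ by a common constant does not change $u$ or $t$, so we may assume $st^{1/4}=0.685$. Put $y=sx^{1/4}$. Then $g=ye^u$ where $u>0$, and $g\le y$ where $u=0$.

Multiply the desired inequality by $1.5$ and add $1.5t-\int u=0$. It becomes
$$\int_0^t\Big(g\cdot\big(\min\{u,1.5\}-1.275\big)+1.5-u\Big)dx+\int_t^\infty\Big(g\min\{u,1.5\}-u\Big)dx\ge0. \tag{B.1}$$
We bound each integrand from below by a function of $y$ alone.

**The second integrand.** Here $y\ge0.685$. If $u\ge1.5$, the integrand is $1.5ye^u-u>0$. If $u\le1.5$, it equals
$$u(ye^u-1)\ge u(u+\ln y).$$
Thus it is nonnegative for $y\ge1$, and at least $-(\ln y)^2/4$ for $y\le1$.

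**The first integrand.** Here $y\le0.685$, and the integrand is at least
$$G(y,u)=ye^u\big(\min\{u,1.5\}-1.275\big)+1.5-u.$$
For $u\ge1.5$, the inequality $a\ge1+\ln a$ with $a=0.225ye^u$ gives
$$G(y,u)\ge2.5+\ln(0.225y)\ge0.175+\ln(y/0.435). \tag{B.2}$$

For $u\le1.5$, put $v=u-1.275$ and $c=ye^{1.275}$. Then $G=0.225+v(ce^v-1)$. We claim that if $\zeta\in(0,1)$ and $1\le c\le e^{1-\zeta}/\zeta$, then
$$v(ce^v-1)\ge-(1-\zeta)^2/\zeta\qquad\text{for all real }v.$$
This is clear for $v\ge0$. For $v<0$ the left side decreases in $c$, so take $c=e^{1-\zeta}/\zeta$. Its derivative $c(1+v)e^v-1$ changes sign only at $v=\zeta-1$, from negative to positive. The value there is $-(1-\zeta)^2/\zeta$, which proves the claim.

We apply the claim at three values of $y$. By (B.2), the resulting bounds also hold for $u\ge1.5$.

| $y$ | $c$ | $\zeta$ | $e^{1-\zeta}/\zeta$ | lower bound on $G(y,u)$ |
|---|---|---|---|---|
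| $0.435$ | $1.5567\ldots$ | $0.79$ | $1.5616\ldots$ | $0.169$ |
| $0.56$ | $2.0040\ldots$ | $0.684$ | $2.0053\ldots$ | $0.079$ |
| $0.685$ | $2.4514\ldots$ | $0.605$ | $2.4535\ldots$ | $-0.033$ |

On $[0.435,0.685]$, let $H$ interpolate these three bounds linearly. Its slopes are $-0.72$ and $-0.896$. Since $G$ is affine in $y$, we have $G\ge H$ on this range.

On $(0,0.435]$, let $H(y)=0.169+\ln\rho$, where $\rho=y/0.435$. For $u\ge1.5$, (B.2) gives $G\ge H$. For $u\le1.5$ we have $G(0,u)\ge0$, so interpolation gives $G\ge0.169\rho\ge0.169+\ln\rho=H$.

**Integration.** The measure $dx$ is a positive constant times $4y^3\,dy$. Integration by parts gives
$$\begin{aligned}
\int_0^{0.685}4y^3H(y)\,dy={}&-0.033\cdot0.685^4-\frac{0.435^4}4\\
&+0.72\cdot\frac{0.56^5-0.435^5}5+0.896\cdot\frac{0.685^5-0.56^5}5\ >\ 0.0066.
\end{aligned}$$
On the other hand,
$$\int_{0.685}^1y^3(\ln y)^2\,dy=\left[y^4\Big(\frac{(\ln y)^2}4-\frac{\ln y}8+\frac1{32}\Big)\right]_{0.685}^1<0.0061.$$
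The first quantity exceeds the second, which proves (B.1). ∎
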